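# The rate of universality in block dependent linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahiry and Sur proved that ridge and Lasso estimators behave asymptotically as under a Gaussian design when each covariate vector consists of independent blocks of size at most $d=o((n/\log n)^{1/5})$. We determine the size of the error. If the noise has a Gaussian component, the law of the whole estimator is within $C\sqrt{d/n}$ of its Gaussian counterpart in the 2-Wasserstein distance. For arbitrary sub-Gaussian noise we obtain $C(d/n)^{1/4}$. The bounds allow non-diagonal covariances, localized signals, all strongly convex penalties, and the Lasso with a large enough tuning constant. For strongly convex penalties they also cover additive models with a growing trigonometric basis, whose rows are not uniformly sub-Gaussian. In that model we prove a matching lower bound, so the order $\sqrt{d/n}$ cannot be improved.

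## 1 Introduction

Exact descriptions of regularized regression with dimension $p$ proportional to the sample size $n$ were first obtained for Gaussian designs [BM12, CMW23]. Universality theorems carry them over to other designs. To use such a theorem at a given sample size, one needs to know how its error grows with the dependence among the covariates.

Consider the linear model $Y=\mathcal X\beta_0+\xi$ and a convex penalty $F$. Put
$$\hat R_n(\mathcal X)=\min_\beta\Big\{\frac1{2n}|Y-\mathcal X\beta|^2+F(\beta)\Big\},$$
and let $\hat\beta_{\mathcal X}$ be a measurable minimizer. Let $\mathcal G$ be the Gaussian design with the same covariance.

Lahiry and Sur [LS24] studied sub-Gaussian rows made of independent blocks of size at most $d$. Their main theorem states that $\varrho(\hat\beta_{\mathcal X})-\varrho(\hat\beta_{\mathcal G})\to0$ in probability for Lipschitz $\varrho$. It concerns ridge and the Lasso and gives no rate. It assumes a diagonal covariance, signal coordinates of size $O(n^{-1/2})$, and $d=o((n/\log n)^{1/5})$. Tsuda and Imaizumi [TI24] reached $d=o(n^{1/4})$ up to logarithms. We prove the following.

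*If the noise has a Gaussian component of fixed variance, then for all $1\le d\le n$,*
$$W_2(\hat\beta_{\mathcal X},\hat\beta_{\mathcal G})\le C\sqrt{d/n}\qquad\text{and}\qquad E|\hat R_n(\mathcal X)-\hat R_n(\mathcal G)|\le C\sqrt{d/n}.$$
*For strongly convex penalties and $d\lesssim n/\log^5n$, the bounds extend to bounded blocks that are not uniformly sub-Gaussian. The first bound is attained in the trigonometric additive model.*

Without a Gaussian component the bounds hold with $(d/n)^{1/4}$. The conclusion of [LS24] therefore holds for every $d=o(n)$. It also holds for non-diagonal covariances, as conjectured in the discussion of that paper.

### 1.1 Outline of the results

Section 2 gives two examples and Section 3 the assumptions. The theorems are stated in Section 4 and compared with earlier work in Section 5. Section 6 proves them, using lemmas established in the Appendix. Section 7 lists what remains open.

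### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the $L^k$ norm. The distance $W_2(U,V)$ is the infimum of $\|U-V\|_2$ over couplings. Constants $c,C$ depend only on the constant $K$ in the assumptions, and on subscripts if present.

We write $U\prec y$, or $U=O_\prec(y)$, if $\|U\|_k\le C_ky$ for every $k$, uniformly in all indices. We write $U=O_2(y)$ if this holds for $k=2$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_kn^{-k}$ for every $k$.

A variable $U$ is *tame* if $U\prec n^C$ and $|U|\le C$ w.o.p. In that case $U\prec1$ and $\|UV\|_2\le C\|V\|_2+C_kn^{-k}\|V\|_4$. We use this only when $\|V\|_4\le Cn^C$, so tame factors can be taken out of $L^2$ norms.

## 2 Examples of block dependent designs

**Definition 2.1.** A random vector $x\in\mathbb R^p$ is *block dependent with parameter $d$* if its coordinates can be partitioned into blocks $B$ with $|B|\le d$ such that the subvectors $x_B$ are mutually independent.

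This is the form of the definition used in the proofs of [LS24]. Below, $x'$ is an independent copy of $x$.

### 2.1 Additive regression

Let $Y_i=\sum_{j\le p_0}h_j(U_{ij})+\xi_i$, with independent uniform $U_{ij}\in[0,1]$. Suppose each $h_j$ is a centered trigonometric polynomial of degree at most $d/2$, with $d$ even. This is a linear model with $p=p_0d$ and isotropic blocks
$$x_B=(\sqrt2\cos2\pi kU,\ \sqrt2\sin2\pi kU)_{1\le k\le d/2},\qquad |x_B|^2=d .$$
The sub-Gaussian norm of $x_B$ is at least of order $\sqrt{d/\log d}$. Theorems for uniformly sub-Gaussian rows therefore apply only to bounded $d$. Counting triples of nonzero frequencies with sum zero gives $E\langle x_B,x_B'\rangle^3=\frac34d(d-2)$.

### 2.2 Categorical covariates

Let $x_B=\sqrt d\,Ve_J$, where $J$ is uniform on $B$ and $V$ is an independent bounded variable with mean zero and variance one. For a random sign $V$ this is the genomic toy model of [LS24]. In general $E\langle x_B,x_B'\rangle^3=d^2(EV^3)^2$.

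## 3 Preliminaries

### 3.1 Assumptions

**Assumption 1 (model).** We have $n\ge3$, $p\le Kn$, $d\le n$ and $|\beta_0|\le K$. The design is $\mathcal X=X\Sigma^{1/2}$ with $K^{-1}I\preceq\Sigma\preceq KI$. The rows of $X$ are i.i.d. copies of a centered isotropic vector $x$ that is block dependent with parameter $d$. The $\xi_i$ are independent of each other and of $X$, and are centered, with common variance $\sigma^2\ge1/K$ and sub-Gaussian norm at most $K$.

Write $\xi_i=\xi_i^0+\varsigma Z_i$, where $Z_i$ is standard normal and independent of $\xi_i^0$. The value $\varsigma=0$ is allowed, so this is no restriction. Our rate is
$$\delta_n=\min\big\{\varsigma^{-1}(d/n)^{1/2},\ (d/n)^{1/4}\big\}.$$

**Assumption 2 (tails).** One of the following holds.

- **(S)** The vector $x$ has sub-Gaussian norm at most $K$.
- **(B)** $d\le Kn/\log^5n$, and almost surely $|x_B|\le K\sqrt{|B|}$ and $|x_B^\top(E\theta^*)_B|\le K$ for every block. Here $\theta^*$ is defined in Section 3.3.

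The last condition says that the predicted bias of each component function is bounded.

### 3.2 Choice of penalty function

**Assumption 3.** One of the following holds.

- **(SC)** $F$ is proper, closed and $K^{-1}$-strongly convex, and its minimizer has norm at most $K$.
- **(L)** (S) holds and $F(\beta)=\lambda n^{-1/2}\sum_j|\beta_j|$ with $\lambda\ge\lambda_0$, where $\lambda_0$ is a large constant depending only on $K$.

Case (SC) requires neither smoothness nor separability. The restriction $\lambda\ge\lambda_0$ also appears in [LS24].

### 3.3 Fixed point equations

For $\alpha,\tau>0$ and $g^*\sim N(0,I_p)$, define the sequence model
$$\beta^*=\arg\min_\beta\Big\{\frac\alpha2\Big|\Sigma^{1/2}(\beta-\beta_0)-\frac{\tau g^*}{\sqrt n}\Big|^2+F(\beta)\Big\},\qquad\theta^*=\Sigma^{1/2}(\beta^*-\beta_0).$$
Its parameters are fixed by the usual equations
$$\tau^2=\sigma^2+E|\theta^*|^2,\qquad\alpha=1-\frac{E\langle g^*,\theta^*\rangle}{\tau\sqrt n}.\tag{3.1}$$

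**Lemma 3.1.** Under Assumptions 1 and 3, the system (3.1) has a unique solution. It satisfies $c\le\alpha\le1$ and $c\le\tau\le C$.

## 4 Main result

Assumptions 1–3 are in force throughout. We begin with the optimal value.

**Theorem 4.1.** We have $E\big|\hat R_n(\mathcal X)-\tfrac12\alpha^2\tau^2-EF(\beta^*)\big|\le C\delta_n$.

The main theorem concerns the law of the estimator in $\mathbb R^p$.

**Theorem 4.2.** We have $W_2(\hat\beta_{\mathcal X},\beta^*)\le C\delta_n$ and $W_2(\hat\beta_{\mathcal X},\hat\beta_{\mathcal G})\le C\delta_n$.

The vector $\beta^*$ is a $Cn^{-1/2}$-Lipschitz function of $g^*$, so the Gaussian Poincaré inequality gives the next statement.

**Corollary 4.1.** For every 1-Lipschitz $\varrho$,
$$\|\varrho(\hat\beta_{\mathcal X})-E\varrho(\beta^*)\|_2\le C\delta_n,\qquad E\big||\hat\beta_{\mathcal X}-\beta_0|^2-E|\beta^*-\beta_0|^2\big|\le C\delta_n .$$

For $F=\lambda|\beta|^2/2$ and $\Sigma=I$ we have $E\theta^*=-\lambda\beta_0/(\alpha+\lambda)$, which makes (B) explicit.

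**Corollary 4.2.** In the additive model, let $d\le Kn/\log^5n$, $\sup|h_j|\le K$ and $\sum_j\int h_j^2\le K^2$. The ridge estimator with $\lambda\ge1/K$ satisfies
$$E\Big|\sum_j\int(\hat h_j-h_j)^2-(\tau^2-\sigma^2)\Big|\le C\delta_n .$$

The order in Theorem 4.2 is optimal.

**Theorem 4.3.** Assume (B), $\Sigma=I$, $\beta_0=0$ and $p\ge n/K$. Let the blocks be identically distributed, of size $d$, with $E\langle x_B,x'_B\rangle^3\ge d^2/K$. Let the $\xi_i$ be i.i.d. with $E\xi_i^3\ge1/K$. There is $\lambda_1=\lambda_1(K)$ such that ridge regression with $\lambda\ge\lambda_1$ satisfies
$$W_2(\hat\beta_{\mathcal X},\hat\beta_{\mathcal G})\ge c_\lambda\sqrt{d/n}.$$

The theorem applies to the additive model for even $d\ge4$, and to Section 2.2 with skewed $V$ for $d\ge1$. The noise may have a Gaussian component. In these examples the distance then has exact order $\sqrt{d/n}$ throughout the range $d\le Kn/\log^5n$.

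## 5 Related literature

For independent entries, Han and Shen [HS23] compare optimal values with error $n^{-1/6}$, up to logarithms and powers of a sup-norm bound. They pass to the estimator through a gap in the objective. The block theorems [LS24, TI24] follow this route, and the error in [TI24] is at best of order $(d^2/\sqrt n)^{1/3}$. Montanari and Saeed [MS22] prove qualitative universality when the relevant projections of a row are nearly Gaussian. These papers also treat nonconvex constraint sets, and all but [LS24] treat other losses. We do neither.

Louart [Lo26] proves a central limit theorem for one-dimensional projections of smooth M-estimators, at rate $n^{-1/4}$ up to logarithms. Reeves [Re25] obtains dimension-free couplings for first-order methods with Gaussian matrices. We know of no earlier bound for regularized estimators with the correct dependence on $d$.

Several ingredients of our proof have precedents.

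- Zhang, Louart, Tiomoko and Liao [ZLTL26] join an empirical problem to its sequence model by removing data while adding a ridge term and a Gaussian field. They obtain convergence of prediction moments under a Poincaré inequality. Our path is a variant of theirs, with reweighted rows.
- Bonis [Bo20] bounds $W_2$ for sums of independent vectors by controlling a conditional velocity with exchangeable pairs. See also Zhai [Zh18]. Our exchange uses Barker's acceptance rule [Ba65].
- Conditioning on the minimizer is the change of variables behind the Kac–Rice method [AMS25].
- The leave-one-out formula for residuals is due to El Karoui and coauthors, see [EK18]. Equation (6.6) is an $L^k$ form of the second-order Stein bound [BZ21].
- The variational form of (3.1) is from [CMW23]. The use of sparsity for large $\lambda$ follows [HS23, LS24].

The main new step is Proposition 6.1, an approximate integration by parts formula for the design conditionally on the estimator.

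## 6 Proofs

We first confine the estimator to a convex set on which predictions have bounded moments. We then join it to the sequence model by a path of random convex problems. The minimizer moves by a distance of order one along this path, but we show that its law hardly moves. The constraint is removed at the end.

Put $\nu=\sqrt{d/n}$ and $\nu_B=\sqrt{|B|/n}$, so that $\nu_B\le\nu$ and $\sum_B\nu_B^2\le K$. Let $A=X/\sqrt n$ have rows $a_i$, and let $a$ be a generic row. Change variables to $w=\sqrt n\,\Sigma^{1/2}(\beta-\beta_0)$ and $f(w)=nF(\beta)$. We may assume $\min f=f(w_f)=0$, where $|w_f|\le C\sqrt n$. The estimator $\hat w$ minimizes
$$H(w)=\tfrac12|Aw-\xi|^2+f(w).$$
The sequence model becomes $w^*=\operatorname{prox}_{f/\alpha}(\tau g^*)$, with $v^*=\alpha(\tau g^*-w^*)\in\partial f(w^*)$.

In case (L) we need two facts. First, if $v\in\partial f(w)$, then $\beta$ is supported on
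$$J(v)=\{j:|(\Sigma^{1/2}v)_j|\ge\lambda\},\qquad|J(v)|\le K|v|^2/\lambda^2.\tag{6.1}$$
This remains true if a constraint $|\beta|\le R$ is added, because its normal vectors are nonnegative multiples of $\beta$.

Second, the singular value bound in Appendix A.1 and a union bound give $c_0>0$ such that, w.o.p.,
$$\sum_{i\notin I}(a_i^\top u)^2\ge\tfrac12|u|^2\quad\text{whenever }|I|\le3\text{ and }\Sigma^{-1/2}u\text{ is }c_0n\text{-sparse}.\tag{6.2}$$
No constant in the upper bounds depends on $\lambda$, and $\lambda_0$ is chosen last.

### 6.1 Compactness property

Define $\|u\|_\star=|u|/\sqrt n$ in case (S). In case (B), define $\|u\|_\star=|u|/\sqrt n+\max_B\|a_B^\top u_B\|_{\log n}$, the moment being taken over a fresh row.

**Lemma 6.1.** The variables $\|A\|$ and $\|g^*\|_\star$ are tame. There is a compact convex set $\mathcal C$ on which $\|w\|_\star\le C$, such that $Ew^*\in\mathcal C$ and $w^*\in\mathcal C$ w.o.p. In case (S) it has the form $\{|\beta|\le R\}$.

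Let $f_{\mathcal C}$ equal $f$ on $\mathcal C$ and $+\infty$ elsewhere, and let $P$ be its proximal map. Almost everywhere, the Jacobian $P'$ exists, is symmetric, and satisfies $0\preceq P'\preceq I$.

### 6.2 The interpolation

Let $m=1/\alpha-1$. For $s\in[0,1]$ put
$$\pi_s=\frac1{1+sm},\qquad u_s=s\pi_s,\qquad\alpha_s=\alpha-u_s,\qquad\kappa_s=\tau\sqrt{\alpha^2-u_s^2}.$$
Since $\dot u_s=\pi_s^2\asymp1$ and $u_1=\alpha$, we have $\alpha_s\asymp\kappa_s^2\asymp1-s$. For an independent field $h\sim N(0,\kappa_s^2I)$, consider
$$H_s(w)=f_{\mathcal C}(w)+\frac{\alpha_s}2|w|^2+\frac12\sum_is_ir_i^2-h^\top w,\qquad r=Aw-\xi.\tag{6.3}$$
The weights are $s_i=s$. In a *variant*, at most two of them are lowered to values in $[0,s]$. At $s=0$ this is the constrained sequence model, and at $s=1$ it is the constrained regression.

Until Section 6.5 we take $s\le1-1/n$ and assume $\varsigma\ge c\sqrt\nu$.

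Write $w=P(z)$ and $v=z-P(z)$. The minimizer of (6.3) is determined by
$$\Theta(z):=v+\alpha_sw+\sum_is_ir_ia_i=h.$$
By strong convexity, $\Theta$ is a bi-Lipschitz bijection of $\mathbb R^p$. Thus the solution $z$ has a density, and $P'(z)$ exists almost surely. By Fubini's theorem, the chain rule is valid at almost every time along the locally Lipschitz paths used below.

With $\Gamma=\alpha_sI+\sum_is_ia_ia_i^\top$, we have $\Theta'=I-P'+\Gamma P'$. Define
$$L=\Theta'(z)^{-1},\qquad M=P'L=P'^{1/2}(I-P'+P'^{1/2}\Gamma P'^{1/2})^{-1}P'^{1/2}\succeq0 .$$
These are the derivatives of $z$ and $w$ with respect to $h$.

Let $\Theta_i$ be $\Theta$ without row $i$. Let $L_i,M_i$ be the corresponding matrices *at the same point $z$*, and put $q_i=a_i^\top M_ia_i$. The rank-one update formulas give
$$L_i=L(I+s_ia_ia_i^\top M_i),\qquad L_ia_i=(1+s_iq_i)La_i,\qquad\det\Theta'=(1+s_iq_i)\det\Theta_i'.\tag{6.4}$$
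Let $w^{(i)}$ and $w^{(ij)}$ be the minimizers with the indicated rows deleted and the same $h$. Put $\bar r_i=a_i^\top w^{(i)}-\xi_i$.

**Lemma 6.2.** In (6.3) and its variants, $\|L\|,\|M\|,\|L_i\|,\|M_i\|$ are tame. For any $s_i\in[0,s]$, with the other weights equal to $s$,
$$|r_i|\le|\bar r_i|\prec1,\qquad|w-w^{(i)}|\prec1,\qquad|w^{(i)}-w^{(ij)}|\prec1.\tag{6.5}$$

### 6.3 A conditional Stein identity

Split the field as $h=h_0+\eta g$, where $h_0$ and $g\sim N(0,I)$ are independent Gaussian vectors and $0<\eta\le\kappa_s$. Put
$$\hat m=\frac{\operatorname{tr}M}n,\qquad\hat\pi=\frac1{1+s\hat m},\qquad\hat\rho=\frac{|r|^2}n .$$
Meyer's inequality (Appendix A.1), applied to $g\mapsto w$, gives
$$\frac{\operatorname{tr}M}n=\frac{g^\top w}{n\eta}+O_\prec\Big(\frac1{\eta\sqrt n}\Big),\tag{6.6}$$
and the same holds in the variants. In the rest of this subsection, $\epsilon:=\nu/\eta\le1$.

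Let $A'$ be an independent copy of $A$, let $E'$ integrate over it, and put $\Delta_{iB}=a_{iB}-a'_{iB}$. For a scalar array $(c_{iB})$, let $\mathsf S[c]\in\mathbb R^p$ have blocks $\sum_iE'[\Delta_{iB}c_{iB}]$. Isotropy gives the first inequality below, which implies the second:
$$|E'[a'_{iB}\varphi]|^2\le\frac{E'\varphi^2}n,\qquad|\mathsf S[c]|^2\le2(1+\|A\|^2)\sum_{i,B}E'c_{iB}^2.\tag{6.7}$$
We also use
$$\omega_{iB}=1+\frac{|a_{iB}|+|a'_{iB}|+|a_{iB}^\top g_B|+|a_{iB}'^\top g_B|}{\nu_B}\prec1,\qquad b_{iB}(u)=|a_{iB}^\top u_B|+|a_{iB}'^\top u_B|.$$

**Lemma 6.3.**

(a) $q_i-\hat m\prec\epsilon$ and $r_i-\hat\pi\bar r_i\prec\epsilon$.

(b) $\sum_BE'\big(\Delta_{iB}^\top(w-w^{(i)})_B\big)^2\prec\epsilon^2$.

(c) For each fixed $k$ and $u\in\{w,w^{(i)}\}$, $\sum_B\omega_{iB}^kb_{iB}(u)^2\prec1$.

Let $T(Z,y)=\tanh\zeta$, where $\zeta=((Z-y)^2-Z^2)/4$. Since $|y-Z|\le|Z|+2\sqrt{|\zeta|}$, we have
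$$T(Z,0)=0,\qquad|\partial_yT|\le1+|Z|.\tag{6.8}$$
Put $T_{iB}=T(Z_i,\Delta_{iB}^\top w_B/\varsigma)$.

**Lemma 6.4.**

(a) $\frac1n\sum_i\bar r_i^2=\sigma^2+|w|^2/n+O_2(n^{-1/2})$.

(b) $\mathsf S[r_i^2\Delta_{iB}^\top g_B]=2\hat\rho g+O_2\big(\sqrt n(\nu+\nu^{1/2}\epsilon)\big)$.

(c) $\mathsf S[r_i^3|\Delta_{iB}|^2]=O_2(\sqrt n\,\nu^{3/2})$.

(d) $\mathsf S[r_iT_{iB}]=\hat\pi w+O_2(\sqrt n\,\epsilon/\varsigma)$.

**Proposition 6.1.** Let $\mathscr F$ be generated by $(h_0,z,r)$, and put
$$\mathcal R=\hat\pi^{-1}A^\top r-\hat\pi w+\frac{s\hat\rho}\eta g,\qquad\mathcal E=\frac\nu{\varsigma\eta}+\frac{s\nu^2}{\eta^3}.$$
Then $E[L\mathcal R\mid\mathscr F]=O_2(\sqrt n\,\mathcal E)$.

*Proof.* **Step 1: An exact identity.** Let $\mathscr F_i\supset\mathscr F$ be generated by $h_0,z,r_i,\xi_i^0$ and all other rows and noises. Change variables from $g$ to $z$, and then from $Z_i$ to $r_i$. By (6.4), the law of $a_i$ given $\mathscr F_i$ has density proportional to $(1+sa^\top M_ia)\psi(a)$ with respect to its unconditional law, where
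$$\psi(a)=\exp\Big(-\frac{|\Theta_i(z)+sr_ia-h_0|^2}{2\eta^2}-\frac{(a^\top w-\xi_i^0-r_i)^2}{2\varsigma^2}\Big).$$

Fix $B$. Let $\psi'$ and $q'$ be the values of $\psi$ and $q_i$ when $a_{iB}$ is replaced by $a'_{iB}$, with $\mathscr F_i$ held fixed. Then
$$\vartheta_{iB}:=\frac{\psi-\psi'}{\psi+\psi'}=\tanh\Big(\frac{\ell_{iB}}2+\operatorname{artanh}T_{iB}\Big),\qquad\ell_{iB}=-\frac{sr_i}\eta\Delta_{iB}^\top g_B+\frac{s^2r_i^2}{2\eta^2}|\Delta_{iB}|^2 .$$
The weight $\psi(1-\vartheta_{iB})=2\psi\psi'/(\psi+\psi')$ is symmetric in $(a_{iB},a'_{iB})$. The vector $(1+sq_i)a_{iB}-(1+sq')a'_{iB}$ is antisymmetric. Their product therefore integrates to zero, which says that
$$E[a_i-y_i+e_i\mid\mathscr F_i]=0,\tag{6.9}$$
where
$$y_{iB}=E'[\Delta_{iB}\vartheta_{iB}],\qquad e_{iB}=\frac s{1+sq_i}E'\big[a'_{iB}(q_i-q')(1-\vartheta_{iB})\big].$$

**Step 2: Bounds for one row.** We have
$$|\ell_{iB}|\le Cs(1+r_i^2)\omega_{iB}^2\nu_B/\eta,\qquad|T_{iB}|\le(1+|Z_i|)b_{iB}(w)/\varsigma.\tag{6.10}$$
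By Lemma 6.3(c), $\sum_B\omega_{iB}^4\vartheta_{iB}^2\prec(\eta\varsigma)^{-2}$. Hence $|y_i|\prec\epsilon/\varsigma$.

Next, $|q_i-q'|\le C\|M_i\|(1+|a_i|)\nu\omega_{iB}^2$. By (6.7), the part of $e_i$ containing $\vartheta$ is $O_\prec(\epsilon/(\varsigma\sqrt n))$. For the other part, expand $q'$ as a quadratic polynomial in the centered vector $a'_{iB}$. This gives
$$|E'[a'_{iB}(q_i-q')]|\le\frac2n\big(|(M_ia_i)_B|+\|M_i\||a_{iB}|\big)+\frac{C\|M_i\|\nu_B^2}{\sqrt n}.$$
Summing squares over $B$, we conclude that $|e_i|\prec\epsilon/(\varsigma\sqrt n)$.

**Step 3: Summation.** Multiply (6.9) by the $\mathscr F_i$-measurable matrix $r_iL_i$, condition on $\mathscr F$, and sum over $i$. The terms $e_i$ contribute $O_\prec(\sqrt n\epsilon/\varsigma)$. By (6.4), Lemma 6.3(a) and the bound on $\|A\|$,
$$\sum_ir_iL_ia_i=L\sum_ir_i(1+sq_i)a_i=\hat\pi^{-1}LA^\top r+O_\prec(\sqrt n\epsilon),$$
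$$\sum_ir_iL_iy_i=L\,\mathsf S[r_i\vartheta_{iB}]+sLA^\top(r_ia_i^\top M_iy_i)_{i\le n}=L\,\mathsf S[r_i\vartheta_{iB}]+O_\prec(\sqrt n\epsilon/\varsigma).$$

The addition formula for $\tanh$ gives $|\vartheta-\ell/2-T|\le|\ell||T|+|\ell|^3$. By (6.10) and Lemma 6.3(c),
$$\sum_B\ell_{iB}^2T_{iB}^2\prec\epsilon^2/\varsigma^2,\qquad\sum_B\ell_{iB}^6\prec s^2\nu^4/\eta^6 .$$
So (6.7) lets us replace $\vartheta$ by $\ell/2+T$ at cost $O_\prec(\sqrt n\mathcal E)$. Finally, Lemma 6.4(b)–(d) and the inequality $s\nu^{3/2}/\eta^2\le C\mathcal E$ give
$$\mathsf S[r_i(\ell_{iB}/2+T_{iB})]=\hat\pi w-s\hat\rho g/\eta+O_2(\sqrt n\mathcal E).\qquad\square$$

### 6.4 Transport along the path

Fix $t\le1-1/n$ and independent standard Gaussian vectors $g_0,g$. For $s\in[0,t]$, let $z_s^t$ be the solution at weight $s$ with field
$$h=\kappa_tg_0+\eta_sg,\qquad\eta_s^2=\kappa_s^2-\kappa_t^2\asymp t^2-s^2 .$$
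Define the continuous function
$$D(t)=n^{-1/2}\,W_2\big((g_0,z_t^t),(g_0,z_0^t)\big).$$
Keeping $g_0$ in the pair allows $D$ to control the trace $\hat m$, through (6.6).

**Proposition 6.2.** $D(t)\le C\nu/\varsigma$ for all $t\le1-1/n$.

*Proof.* **Step 1: The scalar parameters.** At $s=0$ the field has the form $\alpha\tau g^*$, and $(w,v)=(w^*,v^*)$ w.o.p. By (3.1), $E\,g_0^\top w^*=n\kappa_tm$ and $E|w^*|^2=n(\tau^2-\sigma^2)$. Both variables have variance at most $Cn$, by the Gaussian Poincaré inequality.

The law of the problem at weight $s$ does not depend on how its field is split. We may therefore use the coupling defining $D(s)$, together with (6.6) for $\eta=\kappa_s$. At weight $s$ this gives
$$\|\hat m-m\|_2+\big\||w|^2/n-(\tau^2-\sigma^2)\big\|_2\le C\,\frac{D(s)+\nu}{\kappa_s}.\tag{6.11}$$

By Lemma 6.3(a), $\hat\rho=\hat\pi^2n^{-1}\sum_i\bar r_i^2+O_\prec(\epsilon)$. With Lemma 6.4(a), this has two consequences when $\kappa_s\ge\nu$. First, $\|\hat\rho-\pi_s^2\tau^2\|_2$ also satisfies the bound (6.11). Second, since $\hat m$ is tame, there is $c_1>0$ with
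$$\Pr(\hat\rho<c_1)\le C(n^{-1}+\epsilon^4).\tag{6.12}$$

**Step 2: The velocity.** We have $\dot\alpha_s=-\pi_s^2$ and $\eta_s\dot\eta_s=-s\pi_s^3\tau^2$. Differentiating $\Theta(z)=h$ in $s$ gives
$$\dot z=-L\big(A^\top r-\pi_s^2w+s\pi_s^3\tau^2g/\eta_s\big).$$
Suppose $\eta_s\ge\nu$. The scalar $\gamma=\pi_s^3\tau^2\hat\rho^{-1}\mathbf 1\{\hat\rho\ge c_1\}$ is bounded and $\mathscr F$-measurable. On $\{\hat\rho\ge c_1\}$ the terms in $g/\eta_s$ cancel exactly:
$$\dot z+\gamma L\mathcal R=L\big[(\gamma/\hat\pi-1)A^\top r+(\pi_s^2-\gamma\hat\pi)w\big].$$
Both coefficients are bounded by a tame multiple of $|\hat m-m|+|\hat\rho-\pi_s^2\tau^2|$. On the complementary event, $|\dot z|$ is at most a tame multiple of $\sqrt n(1+s/\eta_s)$. Proposition 6.1, (6.11) and (6.12) now yield
$$n^{-1/2}\|E[\dot z\mid\mathscr F]\|_2\le C\Big(\frac\nu{\varsigma\eta_s}+\frac{s\nu^2}{\eta_s^3}+\frac{D(s)}{\kappa_s}\Big).$$

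**Step 3: Integration.** The laws of $(g_0,z_s^t)$ solve the continuity equation with velocity $(0,E[\dot z\mid g_0,z])$. The $W_2$ distance between the endpoints is at most the time integral of the $L^2$ norm of this velocity [AGS08, Theorem 8.3.1].

The times with $\eta_s<\nu$ form an interval of length at most $C\nu$. There $\|\dot z\|_2\le C\sqrt n(1+|\dot\eta_s|)$, so they contribute at most $C\nu$ to $D(t)$. For the other times we use
$$\int_0^t\frac{ds}{\eta_s}\le C,\qquad\int_{\eta_s\ge\nu}\frac{s\,ds}{\eta_s^3}\le\frac C\nu .$$
Altogether,
$$D(t)\le\frac{C\nu}\varsigma+C\int_0^t\frac{D(s)}{\sqrt{1-s}}\,ds.$$
The kernel is integrable on $[0,1]$, and Gronwall's inequality finishes the proof. $\square$

### 6.5 Universality of the optimizer and of the optimum

*Proof of Theorem 4.2.* Suppose first that $\varsigma\ge\sqrt\nu$, and take $s=t=1-1/n$. The equation $\Theta(z)=h$ gives $v+A^\top r=O_\prec(1)$. The maps $P$ and $I-P$ are 1-Lipschitz. By Proposition 6.2 and the gluing lemma, we can couple $g^*$ with the data so that $|w-w^*|+|v-v^*|=O_2(\sqrt n\delta_n)$. Hence
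$$\mathsf e:=v^*+A^\top(Aw^*-\xi)=O_2(\sqrt n\,\delta_n).\tag{6.13}$$

If $\varsigma<\sqrt\nu$, apply the same argument to $\xi'=\sqrt{1-\nu}\,\xi+\sigma\sqrt\nu\,Z'$, where $Z'$ is an independent standard Gaussian vector. The variance, and hence the sequence model, is unchanged. Since $|\xi-\xi'|\prec\sqrt{n\nu}$, we again obtain (6.13).

The vector $\mathsf e$ is a subgradient at $w^*$ of the *unconstrained* objective $H$. With $\hat v=-A^\top(A\hat w-\xi)\in\partial f(\hat w)$, we have
$$|A(w^*-\hat w)|^2+\langle v^*-\hat v,w^*-\hat w\rangle=\langle\mathsf e,w^*-\hat w\rangle .$$
In case (SC) this gives $|\hat w-w^*|\le C|\mathsf e|$.

In case (L), comparison with $\beta=0$ gives $H(\hat w)\le|Y|^2/2$. Thus $|\hat w|\prec n$, and $|\hat v|+|v^*|\le C\sqrt n$ w.o.p. For large $\lambda_0$, (6.1) and (6.2) then give $|\hat w-w^*|\le2|\mathsf e|$ w.o.p.

In both cases $\hat w-w^*=O_2(\sqrt n\delta_n)$, which is the first claim. The Gaussian design satisfies (S) and has the same sequence model, so the second claim follows. $\square$

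*Proof of Theorem 4.1.* We have $f(w^*)\le\langle v^*,w^*-w_f\rangle\prec n$, and therefore
$$0\le\min H\le\min_{\mathcal C}H\le H(Ew^*)\prec n.$$
In the preceding coupling, w.o.p.,
$$\min_{\mathcal C}H-\min H\le H(w^*)-H(\hat w)\le|\mathsf e||w^*-\hat w|.$$
So it suffices to treat $n^{-1}\min_{\mathcal C}H$. Replacing $\xi$ by $\xi'$ changes this value by $O_\prec(\sqrt\nu)$, so we may assume $\varsigma\ge c\sqrt\nu$.

Deleting row $i$ lowers $\min_{\mathcal C}H$ by at most $(a_i^\top u-\xi_i)^2/2$, for some $u\in\mathcal C$ independent of that row. This is $O_\prec(1)$ by Appendix A.1. The Efron–Stein inequality bounds the variance of $n^{-1}\min_{\mathcal C}H$ by $C/n$.

For the mean, let $V(s)=n^{-1}E\min H_s$. The envelope theorem and Gaussian integration by parts give
$$V'(s)=\tfrac12E\hat\rho-\tfrac12\pi_s^2E|w|^2/n+\tau^2u_s\pi_s^2E\hat m.$$
Suppose $s\le1-1/n$ and $\kappa_s\ge\nu$. By Proposition 6.2 and Step 1 of its proof,
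$$V'(s)=(\sigma^2/2+\tau^2mu_s)\dot u_s+O(\delta_n/\kappa_s).$$
The remaining times contribute $O(\nu)$, because $|V'|\le C(1+|\dot\kappa_s|)$. Also
$$V(0)=EF(\beta^*)+\tfrac\alpha2(\tau^2-\sigma^2)-\alpha^2\tau^2m+O(1/n).$$
Integrating and using $1-\alpha m=\alpha$ gives $V(1)=EF(\beta^*)+\alpha^2\tau^2/2+O(\delta_n)$. $\square$

### 6.6 The lower bound

*Proof of Theorem 4.3.* Choose a block $B$ uniformly at random and put $\zeta=x'_B/\sqrt d$, viewed in $\mathbb R^p$ and independent of the data. Then $|\zeta|\le K$ and $E\zeta\zeta^\top=I/p$. The function
$$\varrho(\beta)=E_\zeta\sin(t\lambda\sqrt n\,\zeta^\top\beta)$$
is odd and $t\lambda\sqrt K$-Lipschitz. The symmetry $\mathcal G\mapsto-\mathcal G$ gives $E\varrho(\hat\beta_{\mathcal G})=0$.

For the design $\mathcal X$, we have $\lambda\sqrt n\,\zeta^\top\hat\beta_{\mathcal X}=\sum_i\gamma_i\xi_i$, where
$$\gamma_i=\frac{\zeta^\top N_ia_i}{1+a_i^\top N_ia_i/\lambda},\qquad N_i=\Big(I+\lambda^{-1}\sum_{j\ne i}a_ja_j^\top\Big)^{-1}.$$
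Since $\|A(I+A^\top A/\lambda)^{-1}\|^2\le\lambda$, we have $\sum_i\gamma_i^2\le K^2\lambda$.

By hypothesis, $E(\zeta^\top a_i)^3\ge\nu/(Kn)$. For fixed $u$, Rosenthal's inequality gives $E|u^\top a_i|^3\le C\nu|u|^3/n$. The matrix $N_i$ is independent of $a_i$, with $\|I-N_i\|\prec1/\lambda$, and $|a_i|\le C$. Therefore
$$\|\gamma_i-\zeta^\top a_i\|_3\le C\lambda^{-1}(\nu/n)^{1/3}.$$
For $\lambda\ge\lambda_1$ it follows that $\sum_iE\gamma_i^3\ge c\nu$ and $\sum_iE|\gamma_i|^3\le C\nu$.

Near zero, $\log Ee^{\mathrm iy\xi_1}=-\sigma^2y^2/2-\mathrm iy^3E\xi_1^3/6+O(y^4)$. Hence, for $t\le c_\lambda$,
$$E_\xi\sin\Big(t\sum_i\gamma_i\xi_i\Big)=-\frac{t^3E\xi_1^3}6\sum_i\gamma_i^3+O_\lambda\Big(t^4\sum_i|\gamma_i|^3\Big).$$
A small fixed $t$ gives $|E\varrho(\hat\beta_{\mathcal X})|\ge c_\lambda\nu$. This bounds $W_1$, and hence $W_2$, from below. $\square$

## 7 Discussion

The rate $\sqrt{d/n}$ is the Berry–Esseen rate for $n/d$ summands, and $n/d$ is the order of the number of blocks in a row. Several questions remain open.

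- For noise without a Gaussian component we prove only $(d/n)^{1/4}$, and we do not claim that this is optimal.
- The lower bound uses skewed noise and skewed blocks, which are not uniformly sub-Gaussian when $d\to\infty$. The dependence on $d$ may be better under (S) or under symmetry.
- The lower bound concerns the law of the estimator. Particular statistics, such as the optimal value, may converge faster.
- The Lasso with small $\lambda$ would require a new bound on $\|M\|$ near the end of the path.

## Appendix A. Proof of the lemmas

### A.1 Concentration results

We use the following known bounds.

*Singular values* [V12, Theorem 5.39]. An $N\times k$ matrix with independent isotropic sub-Gaussian rows has all singular values within $C\sqrt k+y$ of $\sqrt N$, with probability at least $1-2e^{-cy^2}$.

*Bounded summands* [BBvH23, Theorem 1.4]. Let $S$ be a sum of independent centered self-adjoint $N\times N$ matrices of norm at most $R$. Put $\mathsf s^2=\|ES^2\|$ and $\mathsf v^2=\|\operatorname{Cov}(S)\|$. With probability at least $1-Ne^{-y}$,
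$$\|S\|\le2\mathsf s+C\big((\mathsf{vs})^{1/2}\log^{3/4}N+\mathsf v\sqrt y+R^{1/3}(\mathsf sy)^{2/3}+Ry\big).$$

*Gaussian inequalities.* For $k\ge2$, the Poincaré inequality states that $\|\varphi(g)-E\varphi\|_k\le C\sqrt k\|\nabla\varphi\|_k$. Meyer's inequality [Nu06, Proposition 1.5.4] states that a Lipschitz vector field $u$ satisfies $\|g^\top u-\operatorname{div}u\|_k\le C_k(\|u\|_k+\|\,\|\nabla u\|_{\mathrm{HS}}\|_k)$.

We also need two moment bounds for a row. If $\|u\|_\star\le C$ and $e$ is arbitrary, then
$$E\big[(1+|a_B|/\nu_B+|a_B^\top u_B|)^k(a_B^\top e_B)^2\big]\le C_k|e_B|^2/n.\tag{A.1}$$
In case (S) this follows from the Cauchy–Schwarz inequality. In case (B) with $k<\log n$, Hölder's inequality bounds the left side by
$$C_k\|(a_B^\top e_B)^2\|_\infty^{k/\log n}\,\|(a_B^\top e_B)^2\|_1^{1-k/\log n}\le C_k(Cd)^{k/\log n}|e_B|^2/n.$$
For $k\ge\log n$ the weight is bounded by $C_k$. Taking $e=u$ in (A.1) and applying Rosenthal's inequality gives $a^\top u\prec1$.

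Next, let $|u_1|,|u_2|,|u_3|\le C\sqrt n$, and suppose that at least two of these vectors satisfy $\|u_j\|_\star\le C$. Then
$$E\Big[(1+(a^\top u_1)^2)(1+(a^\top u_2)^2)\Big(1+\nu^{-2}\sum_B|\Delta_B|^2(\Delta_B^\top u_{3,B})^2\Big)\Big]\le C.\tag{A.2}$$
To see this, expand over blocks and group the factors that belong to the same block. The expectation factorizes over groups, and a group consisting of a single linear form has mean zero. Any other group contains at least two linear forms, at most two of which involve the exceptional vector. By Cauchy–Schwarz and (A.1), its absolute mean is at most $C\sum_j|u_{j,B}|^2/n$. This is summable over $B$, which proves (A.2).

### A.2 The sequence model and bounds on the optimizers

*Proof of Lemma 3.1.* For square integrable functions $w=w(g^*)$, put $\tau(w)=(\sigma^2+E|w|^2/n)^{1/2}$ and
$$\mathcal J(w)=\tfrac12\big(\tau(w)-E\langle g^*,w\rangle/n\big)_+^2+Ef(w)/n.$$
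This functional is convex. Its optimality condition is $\alpha(\tau g^*-w)\in\partial f(w)$, with $\tau=\tau(w)$ and $\alpha=(1-E\langle g^*,w\rangle/(n\tau))_+$. Solutions of (3.1) thus correspond to minimizers with $\alpha>0$. Since $\sigma>0$, the functional is strictly convex near such a point. This proves uniqueness.

In case (SC), $\mathcal J$ is strongly convex and has a minimizer. If $\alpha=0$, then $w\equiv w_f$, which forces $\alpha=1$. So $\alpha>0$. Comparison with $w_f$ gives $\tau\le C$. The solution is $C$-Lipschitz in the field $\alpha\tau g^*$, so integration by parts gives
$$\frac1\alpha-1=\frac{E\langle g^*,w\rangle}{n\alpha\tau}\in[0,C].$$

In case (L), let $(\alpha,\tau)\in[1/2,1]\times[\sigma,\bar\tau]$. Comparison with $\beta=0$ gives
$$|\beta^*|\le C\big(1+n^{-1/2}|\operatorname{soft}_\lambda(\tau\Sigma^{1/2}g^*)|\big),$$
where $\operatorname{soft}_\lambda$ denotes soft thresholding. Choose $\bar\tau$ and then $\lambda_0$ large, so that $\sigma^2+E|\theta^*|^2\le\bar\tau^2$. By (6.1), the coordinates of $\beta^*$ outside $J(v^*)$ vanish locally. The Jacobian of the proximal map therefore has trace at most $|J(v^*)|$, and
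$$0\le\frac{E\langle g^*,w^*\rangle}{n\tau}\le\frac C{\lambda^2}\le\frac12.$$
Thus (3.1) defines a continuous map of the rectangle into itself, and Brouwer's theorem applies. $\square$

*Proof of Lemma 6.1.* In case (S), $\|A\|$ is tame by the singular value bound. In case (B), apply the bound for bounded summands to the self-adjoint dilation of $A$, with one summand for each $(i,B)$. Here $\mathsf s\le C$, $\mathsf v\le C/\sqrt n$ and $R\le C\log^{-5/2}n$, and we take $y=\log^{5/4}n$.

The vector $w^*$ is $\tau$-Lipschitz in $g^*$, so $|w^*|/\sqrt n$ is tame. In case (B), $\|Ew^*\|_\star\le C$ by assumption. With $k=\log n$, the Poincaré inequality gives
$$E|a_B^\top(w^*-Ew^*)_B|^k\le(C\nu\sqrt k)^k\le(C/\log^2n)^{\log n}.$$
Markov's inequality and a union bound over $B$ show that $\|w^*\|_\star$ is tame. The same argument applies to $g^*$. For large $R$, take $\mathcal C=\{|\beta|\le R\}$ in case (S) and $\mathcal C=\{\|w\|_\star\le R\}$ in case (B). $\square$

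*Proof of Lemma 6.2.* For any $y$, the vector $u=My$ satisfies
$$u^\top y=(Ly)^\top P'(I-P')Ly+u^\top\Gamma u.$$
In case (SC), $P'\preceq(1+c)^{-1}I$, so the first term on the right is at least $c|u|^2$.

In case (L), the equation $\Theta(z)=h$ gives $|v|\le C\sqrt n$ w.o.p. The coordinates of $\beta$ outside $J(v)$ vanish near $z$, so $\Sigma^{-1/2}u$ is supported on $J(v)$. By (6.1) and (6.2), w.o.p.,
$$u^\top\Gamma u\ge(\alpha_s+s/2)|u|^2\ge c|u|^2.$$

In both cases $\|M\|\le1/\alpha_s\le Cn$ always holds. Hence $\|M\|$ is tame, and so is the norm of $L=I-(\Gamma-I)M$. The same argument without row $i$ treats $M_i$ and $L_i$.

Since $w^{(i)}\in\mathcal C$ is independent of $a_i$, we have $\bar r_i\prec1$. Differentiation in the weight $s_i$ gives
$$\partial_{s_i}w=-\frac{r_iM_ia_i}{1+s_iq_i},\qquad\partial_{s_i}r_i=-\frac{r_iq_i}{1+s_iq_i}.\tag{A.3}$$
Thus $|r_i|$ decreases from $|\bar r_i|$, and integration gives $|w-w^{(i)}|\prec1$. Repeating the argument for row $j$, with $s_i=0$, gives the last bound. $\square$

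### A.3 Estimates for one row

*Proof of Lemma 6.3.* **A change of measure.** Let $s_i\in[0,s]$, and condition on $h_0$ and the other rows and noises. Put $\tilde g=g-s_ir_ia_i/\eta$. Then $\Theta_i(z)=h_0+\eta\tilde g$, so $M_i$ is a function of $\tilde g$.

Take as reference the law under which $\tilde g$ is standard normal and independent of $(a_i,\xi_i)$. By (6.4), the true law of $(\tilde g,a_i,\xi_i)$ has relative density
$$\Lambda=(1+s_iq_i)\exp\big((|\tilde g|^2-|g|^2)/2\big).$$
Since $r_i$, $q_i$, $|a_i|$ and $a_i^\top g$ are all $O_\prec(1)$, we have $\log\Lambda\prec\eta^{-2}$.

Suppose that $Q(a,N)$ has sub-Gaussian norm at most $C\nu$ for every fixed symmetric $N$ with $\|N\|\le1$. Then $Q=Q(a_i,M_i/(1+\|M_i\|))$ satisfies $E\exp(cQ^2/\nu^2-\log\Lambda)\le2$ under the true law. Therefore $Q\prec\epsilon$. We verify the hypothesis for
$$Q_1=\frac{|a^\top Na-\operatorname{tr}N/n|}{1+|a|^2},\qquad Q_2=\frac{(\sum_B|a_B|^2|(Na)_B|^2)^{1/2}}{1+|a|}.$$

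For $Q_1$, the centered diagonal blocks of $a^\top Na$ are independent, with sub-exponential norms at most $C\nu_B^2$. Their sum has moment generating function at most $e^{Cy^2\nu^2}$ for $|y|\le c/\nu^2$. For the off-diagonal part we use decoupling [V18, Section 6.1], whose proof applies unchanged to independent centered blocks. Since $a'$ has sub-Gaussian norm at most $C\nu$, in the same range we obtain the bound
$$Ee^{4y\,a^\top Na'}\le Ee^{Cy^2\nu^2|a|^2}\le e^{Cy^2\nu^2}.$$
Thus $\Pr(Q_1>y)\le2e^{-c\min(y,y^2)/\nu^2}$. This suffices, because $Q_1\le C$.

In case (B), $Q_2\le K\nu$. In case (S), for $y\ge1$,
$$Q_2^2\le y^2\nu^2+\sum_B|a_B|^2\mathbf 1\{|a_B|>y\nu\}|(Na)_B|^2 .$$
By Cauchy–Schwarz and $|(Na)_B|\prec\nu_B$, the sum has mean at most $C\nu^2e^{-cy^2}$. Markov's inequality gives $\Pr(Q_2>2y\nu)\le Ce^{-cy^2}$.

**Part (a).** The bound on $Q_1$ gives $q_i=\operatorname{tr}M_i/n+O_\prec(\epsilon)$. By (6.4), $\operatorname{tr}M_i-\operatorname{tr}M\prec1$. By (6.5) and (6.6), changing $s_i$ changes $\operatorname{tr}M/n$ by $O_\prec(\epsilon)$. Hence $q_i-\hat m\prec\epsilon$ for every $s_i\in[0,s]$, with $\hat m$ evaluated at $s_i=s$. By (A.3),
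$$\partial_{s_i}\big[(1+s_i\hat m)r_i\big]=\frac{r_i(\hat m-q_i)}{1+s_iq_i}\prec\epsilon.$$
Integration proves the second assertion.

**Part (b).** With $e=w-w^{(i)}$, the sum equals $\sum_B(a_{iB}^\top e_B)^2+|e|^2/n$. Write $e$ as the integral of the first derivative in (A.3), and apply Minkowski's inequality and the bound on $Q_2$.

**Part (c).** Let $\bar w\in\mathcal C$ be the average of $w^{(i)}$ over $g$ alone. It is independent of $(g,a_i,a_i')$. The Poincaré inequality in $g$ and Lemma 6.2 give $b_{iB}(u-\bar w)\prec\nu_B$. Since $\sum_B\nu_B^2\le K$, it suffices to treat $u=\bar w$.

Given $\bar w$, the summands are independent. Integrating first over $g$ and then using (A.1), we see that the $j$-th moment of the summand indexed by $B$ is at most $C_{j,k}|\bar w_B|^2/n$. Rosenthal's inequality completes the proof. $\square$

### A.4 Sums over rows

*Proof of Lemma 6.4.* We first establish two general bounds.

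**A variance bound.** Let $E_i$ integrate over $(a_i,\xi_i^0,Z_i)$. Let $\Psi_i(u)$ be a vector depending on these variables, on $g$, and on $u\in\mathcal C$. Suppose that, for some $y=y(g)$,
$$E_i|\Psi_i(u)|^2\le y^2,\qquad E_i|\Psi_i(u)-\Psi_i(u')|^2\le y^2|u-u'|^2/n.\tag{A.4}$$
Put $G_i=(\Psi_i-E_i\Psi_i)(w^{(i)})$, and define $G_i^j$ in the same way with $w^{(ij)}$. Both are centered under $E_i$, and $G_i^j$ does not depend on row $j$. For $i\ne j$, (6.5) therefore gives
$$E\langle G_i,G_j\rangle=E\langle G_i-G_i^j,G_j-G_j^i\rangle\le C\|y\|_4^2/n.$$
Consequently
$$\sum_iG_i=O_2(\sqrt n\|y\|_4).\tag{A.5}$$
In each application, (A.4) follows from (A.2), with exceptional vector $\sqrt n(u-u')/|u-u'|$.

**A bound with arbitrary weights.** Let $\chi_{iB}\prec\nu_B/\nu$ be a function of $(\Delta_{iB},g)$. Let $V_i^\chi$ have blocks $E'[\Delta_{iB}\chi_{iB}]-E[\Delta_{iB}\chi_{iB}\mid g]$. For any random scalars $c_i\prec1$ independent of $A'$, we claim that
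$$\sum_ic_iV_i^\chi\prec\sqrt{n/\nu}.\tag{A.6}$$
Split $\chi$ according to whether $|\chi|\le\nu^{-1/2}$.

For the bounded part, condition on $g$ and apply Jensen's inequality, symmetrization and the contraction principle [LT91, Theorem 4.4] over the cells $(i,B)$. Since $\Delta_{iB}$ is symmetric, the operator norm of the matrix with rows $V_i^\chi$ has $L^k$ norm at most $2\nu^{-1/2}\|\,\|A-A'\|\,\|_k$. This gives (A.6) for the bounded part.

The remaining part of $\chi_{iB}$ is at most $\nu|\chi_{iB}|^3\prec\nu_B$ in absolute value. By (6.7), and by isotropy for the centering term, it contributes $O_\prec(\sqrt n)$.

**Part (a).** Apply (A.5) to $\Psi_i(u)=(a_i^\top u-\xi_i)^2$, with $y=C$. The conditional mean is $\sigma^2+|w^{(i)}|^2/n$, and $|w^{(i)}|^2-|w|^2\prec\sqrt n$.

**Part (b).** Let $V_{iB}=(a_{iB}a_{iB}^\top-I/n)g_B$. The left side of (b) equals $2\hat\rho g+\sum_ir_i^2V_i$. By Lemma 6.3(a) and (A.6) with $\chi_{iB}=\Delta_{iB}^\top g_B/\nu$, replacing $r_i^2$ by $\hat\pi^2\bar r_i^2$ costs $O_\prec(\sqrt{n\nu}\,\epsilon)$.

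Apply (A.5) to $\Psi_i(u)=(a_i^\top u-\xi_i)^2V_i$, with $y=C\nu(1+\|g\|_\star)$. By independence of the blocks, the conditional mean has blocks
$$E_iE'\big[a_{iB}(a_{iB}^\top g_B)\big((a_{iB}^\top u_B)^2-(a_{iB}'^\top u_B)^2\big)\big],\qquad u=w^{(i)}.$$
By isotropy and Lemma 6.3(c), its squared norm is at most
$$\frac{\nu^2}nE_iE'\sum_B\omega_{iB}^2b_{iB}(u)^4\prec\frac{\nu^2}n.$$
Hence $\sum_i\bar r_i^2V_i=O_2(\sqrt n\nu)$.

**Part (c).** Apply (A.6) with $\chi_{iB}=|\Delta_{iB}|^2/\nu^2$. The centering term vanishes by symmetry.

**Part (d).** Put $\bar T_{iB}(u)=T(Z_i,\Delta_{iB}^\top u_B/\varsigma)$. By (6.7), (6.8) and Lemma 6.3,
$$\mathsf S[r_iT_{iB}]=\hat\pi\,\mathsf S[\bar r_i\bar T_{iB}(w^{(i)})]+O_\prec(\sqrt n\epsilon/\varsigma).$$
Apply (A.5) to the vector $\Psi_i(u)$ with blocks $(a_i^\top u-\xi_i)E'[\Delta_{iB}\bar T_{iB}(u)]$. By (6.8) and (A.2) we may take $y=C\nu/\varsigma$.

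To find its mean, fix $u$ and condition on $\xi_i^0$ and $\bar r=a_i^\top u-\xi_i$. The row then has density proportional to $\exp(-(a^\top u-\xi_i^0-\bar r)^2/(2\varsigma^2))$ relative to its unconditional law. This density multiplied by $1-\bar T_{iB}(u)$ is symmetric in $(a_{iB},a'_{iB})$. Hence $E[\bar r\Delta_{iB}(1-\bar T_{iB}(u))]=0$, and
$$E_i\Psi_i(u)=E[\bar ra_i]=u/n.$$
Finally, $n^{-1}\sum_iw^{(i)}=w+O_\prec(1)$ by (6.5). $\square$
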